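\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}

\title{Monotonic Decompositions of Weakly Alternating Set Functions:\\ A Greedy Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
A bounded submodular set function on an infinite set need not split into monotone submodular parts. Bérczi, Gehér, Imolay, Lovász and Schwarcz proved that it does if it is weakly infinite-alternating: it is then an infinite-alternating function minus a nonnegative charge, and over a finite domain both parts can be chosen with norm at most $7$ times that of the original function. Their proof combines Choquet's description of the extreme rays of the infinite-alternating cone, the probabilistic method, and Tychonoff's theorem.

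We give a short proof that uses none of these tools. The charge is defined by an explicit formula on an arbitrary set algebra, and it is bounded by one pass of a greedy algorithm. The bound uses only the alternating inequalities of orders two and three, so we obtain $7$-bounded monotonic decompositions for a strictly larger class. As a supplement, we show that the best constant for subtracting a charge is $4+2\sqrt2$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Much of the analytic theory of submodular set functions, beginning with Choquet's work on capacities~\cite{choquet}, concerns increasing functions. Many of the submodular functions met in combinatorics, such as cut functions of graphs, are not increasing. On a finite set the gap is easily bridged, since adding a suitable modular function makes any submodular function increasing; see Cunningham~\cite{cunningham}. Lovász~\cite{lovasz} asked whether a bounded submodular function on an arbitrary set algebra is always the sum of an increasing and a decreasing submodular function.

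Bérczi, Gehér, Imolay, Lovász and Schwarcz~\cite{bgils} found a counterexample, and they identified a natural class for which the answer is positive. Their main theorem says that weakly infinite-alternating functions on finite sets admit $7$-bounded monotonic sum- and diff-decompositions. Its infinite form says that a bounded weakly infinite-alternating function on any set algebra is an infinite-alternating function minus a nonnegative charge~\cite[Theorem~6.2 and Corollary~6.5]{bgils}.\footnote{Statement numbers and descriptions of proofs refer to the arXiv version of~\cite{bgils}.} Wang, Wang and Yue~\cite{wwy} have since answered two of the questions left open in~\cite{bgils}, but we are not aware of a second proof of this theorem.

The original proof goes through a representation of the function. On a finite set, one adds a large charge, expands the result into extremal infinite-alternating functions by a theorem of Choquet~\cite[Section~43]{choquet}, and cancels the singleton terms against the charge. The remaining terms are divided according to the support of the charge and estimated on a random subset of that support. Finally, a compactness theorem for finitary closed properties of set functions carries the conclusion over to infinite domains.

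\subsection{Our contribution}

We prove the finite and the infinite statement at once, with the same constant, directly from the defining inequalities (Theorem~\ref{thm:main}). If $\mu$ is a charge and $\psi+\mu$ is increasing on a set algebra over $J$, then $\mu(X)$ is at least the gain $\psi(J\setminus X)-\psi(J)$ from deleting $X$. The task is therefore to bound the sum of these gains over disjoint sets. We take two copies of $J$ and delete each set from the copy in which it gains more. One alternating inequality of order three per step gives the bound, and the supremum of the sums is the required charge.

Thus no representation theorem, randomness or compactness is needed. The proof also shows that the inequalities of order four and higher play no part in the existence of the decomposition. They are just inherited by its increasing part.

Several ingredients come from earlier work. Our deletion rule extends the greedy \textsc{Max-Cut} algorithm of Sahni and Gonzalez~\cite{sahni}. For weakly infinite-alternating functions on finite sets, the estimate it yields is a reformulation of~\cite[Claim~6.4]{bgils}; what is new is its derivation and the weaker hypothesis. Correcting a function by its marginal values at the ground set goes back to Cunningham~\cite{cunningham}, and our supremum formula adapts the smallest majorizing charge of Lovász~\cite{lovasz}, see also~\cite[Section~3]{bgils}. Lemma~\ref{lem:disjoint} is known~\cite[Lemma~4.10]{bgils}, and we include a shortened version of its proof. Sign conditions on third differences were studied by Foldes and Hammer~\cite{foldes} and used algorithmically, for instance, by Gupta and Levin~\cite{gupta}.

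\medskip

Section~\ref{sec:prelim} fixes the terminology, and Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:constant}, which the proof does not use, determines the best constant for decompositions with a charge. Section~\ref{sec:open} closes with an open problem.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}
\label{sec:prelim}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{Basic notation.}
We write $[k]=\{1,\dots,k\}$. Throughout, $(J,\cB)$ is a finite or infinite set algebra, and all subsets of $J$ that we consider belong to $\cB$. The norm of a set function $\psi\colon\cB\to\bR$ is $\|\psi\|=\sup_{X\in\cB}|\psi(X)|$, and $\psi$ is \emph{bounded} if this is finite. A \emph{charge} is a finitely additive real-valued set function.

\paragraph{Alternating set functions.}
For $A_0,A_1,\dots,A_k\in\cB$, let
\[
V_\psi(A_0;A_1,\dots,A_k)\coloneqq\sum_{K\subseteq[k]}(-1)^{|K|}\,\psi\Bigl(A_0\cup\bigcup_{i\in K}A_i\Bigr).
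\]
A function $\psi$ with $\psi(\emptyset)=0$ is \emph{$k$-alternating} if this sum is always nonpositive, and \emph{weakly $k$-alternating} if it is nonpositive whenever $A_0,\dots,A_k$ are pairwise disjoint. It is \emph{infinite-alternating} if it is $k$-alternating for every $k\ge1$, and \emph{weakly infinite-alternating} if it is weakly $k$-alternating for every $k\ge2$. For $k=1$, the weak inequality says that $\psi$ is \emph{increasing}. For $k=2$, it says that $\psi$ is \emph{submodular}, that is, $\psi(X)+\psi(Y)\ge\psi(X\cap Y)+\psi(X\cup Y)$ for all $X,Y$.

If $\mu$ is a charge, $k\ge2$ and $A_0,\dots,A_k$ are pairwise disjoint, then pairing $K$ with $K\cup\{k\}$ gives
\begin{equation}\label{eq:charge}
V_\mu(A_0;A_1,\dots,A_k)=-\mu(A_k)\sum_{K\subseteq[k-1]}(-1)^{|K|}=0.
\end{equation}

\paragraph{Monotonic decompositions.}
Let $\varphi_1,\varphi_2$ be submodular functions vanishing on $\emptyset$, with $\varphi_1$ increasing. We call $\psi=\varphi_1+\varphi_2$ a \emph{monotonic sum-decomposition} if $\varphi_2$ is decreasing, and $\psi=\varphi_1-\varphi_2$ a \emph{monotonic diff-decomposition} if $\varphi_2$ is increasing. Either one is \emph{$c$-bounded} if $\|\varphi_1\|,\|\varphi_2\|\le c\|\psi\|$.

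%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Weakly alternating set functions}
\label{sec:main}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In Section~\ref{sec:disjoint} we recall why the infinite-alternating property can be checked on disjoint sets. The key estimate is proved in Section~\ref{sec:greedy}, and the decomposition is constructed in Section~\ref{sec:decomposition}.

\subsection{From disjoint to arbitrary sets}
\label{sec:disjoint}

\begin{lem}\label{lem:disjoint}
If $\varphi$ is weakly $k$-alternating for every $k\ge1$, then it is infinite-alternating.
\end{lem}
\begin{proof}
We prove $V_\varphi(A_0;A_1,\dots,A_k)\le0$ by induction on $k$. If $k\ge2$ and $C=A_1\cap A_2$, then adding $C$ to $A_0$ affects only the terms with $1,2\notin K$. Hence
\[
V_\varphi(A_0;A_1,\dots,A_k)-V_\varphi(A_0\cup C;A_1,\dots,A_k)=V_\varphi(A_0;C,A_3,\dots,A_k)\le0
\]
by induction. Applying this to each pair of indices in turn, we may assume that $A_0$ contains $A_i\cap A_j$ for all $1\le i<j\le k$; for $k=1$ this assumption is vacuous. Replacing $A_i$ by $A_i\setminus A_0$ for $i\in[k]$ now makes the sets pairwise disjoint and leaves the sum unchanged.
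\end{proof}

\subsection{A greedy estimate}
\label{sec:greedy}

Let $\psi$ be weakly $2$- and $3$-alternating. For $C\subseteq A$, denote the gain from deleting $C$ from $A$ by
\[
\delta_A(C)\coloneqq\psi(A\setminus C)-\psi(A),\qquad\text{and put}\qquad \delta\coloneqq\delta_J.
\]
Written out, $V_\psi(A\setminus C;C,J\setminus A)\le0$ and $V_\psi((A\cap B)\setminus C;C,A\setminus B,B\setminus A)\le0$ become
\begin{align}
\delta_A(C)&\le\delta(C) &&\text{if $C\subseteq A$,}\label{eq:two}\\
\delta(C)+\delta_{A\cap B}(C)&\le\delta_A(C)+\delta_B(C) &&\text{if $C\subseteq A\cap B$ and $A\cup B=J$.}\label{eq:three}
\end{align}

\begin{lem}\label{lem:greedy}
If $\psi$ is bounded and weakly $2$- and $3$-alternating, and $X_1,\dots,X_n$ are pairwise disjoint, then
\[
\sum_{i=1}^n\delta(X_i)\le4\|\psi\|-3\psi(J).
\]
\end{lem}
\begin{proof}
Let $Y=J\setminus\bigcup_iX_i$. We may assume that $\psi(Y)\ge0$. Indeed, otherwise $\delta(Y)\ge\delta_Y(Y)=-\psi(Y)>0$ by~\eqref{eq:two}, so appending $Y$ to the list increases the sum and leaves an empty remainder.

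Start with $A=B=J$. For $C=X_1,\dots,X_n$ in turn, delete $C$ from $A$ if $\delta_A(C)\ge\delta_B(C)$, and from $B$ otherwise. As the $X_i$ are disjoint, we have $A\cup B=J$ and $C\subseteq A\cap B$ before each step. The step changes the potential
\[
2\psi(A)+2\psi(B)-\psi(A\cap B)
\]
by $2\max\{\delta_A(C),\delta_B(C)\}-\delta_{A\cap B}(C)$, which is at least $\delta(C)$ by~\eqref{eq:three}. The potential starts at $3\psi(J)$. At the end $A\cap B=Y$, so its final value is at most $4\|\psi\|$.
\end{proof}

\subsection{The decomposition}
\label{sec:decomposition}

We can now prove the theorem of~\cite{bgils}, in a form that contains both its finite and its infinite version.

\begin{thm}\label{thm:main}
Let $\psi$ be a bounded, weakly $2$- and $3$-alternating set function on a set algebra $(J,\cB)$. Then $\psi=\varphi-\mu$, where $\varphi$ is increasing and submodular, $\mu$ is a nonnegative charge, and
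\[
\|\varphi\|\le6\|\psi\|,\qquad\|\mu\|\le7\|\psi\|.
\]
In particular, $\varphi+(-\mu)$ and $\varphi-\mu$ are $7$-bounded monotonic sum- and diff-decompositions of $\psi$. If $\psi$ is weakly infinite-alternating, then $\varphi$ is infinite-alternating.
\end{thm}
\begin{proof}
Define
\begin{equation}\label{eq:mu}
\mu(X)\coloneqq\sup\Bigl\{\sum_{i=1}^n\delta(X_i)\Bigm| n\ge0,\ X_1,\dots,X_n\subseteq X\text{ are pairwise disjoint}\Bigr\}.
\end{equation}
Then $\mu\ge0$ and $\mu\ge\delta$, while Lemma~\ref{lem:greedy} gives $\mu(X)\le4\|\psi\|-3\psi(J)\le7\|\psi\|$.

To see that $\mu$ is a charge, let $X$ and $Y$ be disjoint. Joining a family in $X$ with a family in $Y$ shows that $\mu(X\cup Y)\ge\mu(X)+\mu(Y)$. The reverse inequality follows by splitting each member $C$ of a family in $X\cup Y$, since by~\eqref{eq:two},
\[
\delta(C)=\delta(C\cap X)+\delta_{J\setminus(C\cap X)}(C\cap Y)\le\delta(C\cap X)+\delta(C\cap Y).
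\]

Let $\varphi\coloneqq\psi+\mu$. For $C\subseteq A$, using~\eqref{eq:two} again,
\[
\varphi(A)-\varphi(A\setminus C)=\mu(C)-\delta_A(C)\ge\mu(C)-\delta(C)\ge0.
\]
So $\varphi$ is increasing with $\varphi(\emptyset)=0$, and hence $\|\varphi\|=\psi(J)+\mu(J)\le4\|\psi\|-2\psi(J)\le6\|\psi\|$.

By~\eqref{eq:charge}, for each $k\ge2$ the function $\varphi$ is weakly $k$-alternating whenever $\psi$ is. In particular, $\varphi$ is submodular. Being increasing, it is also weakly $1$-alternating, so the last assertion follows from Lemma~\ref{lem:disjoint}.
\end{proof}

\begin{rem}
By~\eqref{eq:mu}, every nonnegative charge majorizing $\delta$ majorizes $\mu$. So $\mu$ is the smallest nonnegative charge whose addition makes $\psi$ increasing. If $J$ is finite and $\cB=2^J$, then simply $\mu(X)=\sum_{x\in X}\max\{0,\psi(J\setminus\{x\})-\psi(J)\}$.
\end{rem}

\begin{rem}
Let $\psi$ be the cut function of a graph $(J,E)$, and let the $X_i$ be its vertices. The procedure in Lemma~\ref{lem:greedy} puts each vertex into whichever of $J\setminus A$ and $J\setminus B$ contains fewer of its neighbours. The lemma then reads $2|E|\le4\|\psi\|$, the familiar fact that some cut contains at least half of the edges.
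\end{rem}

\begin{ex}
Theorem~\ref{thm:main} also applies to functions that are not weakly infinite-alternating. Let $\lambda$ be the Lebesgue measure on $[0,1]$ and $\psi(X)=h(\lambda(X))$, where $h(s)=s^4-6s^2+5s$. For pairwise disjoint sets, repeated use of the mean value theorem gives $V_\psi(A_0;A_1,\dots,A_k)=(-1)^kh^{(k)}(\xi)\prod_{i=1}^k\lambda(A_i)$ for some $\xi\in[0,1]$. Since $h''\le0$, $h'''\ge0$ and $h^{(4)}>0$ on $[0,1]$, the non-monotone function $\psi$ is weakly $2$- and $3$-alternating but not weakly $4$-alternating.
\end{ex}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The best constant for charges}
\label{sec:constant}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The greedy estimate loses very little. Using Owen's multilinear extension~\cite{owen}, we show that the exact constant for decompositions of the above type is $4+2\sqrt2\approx6.83$.

\begin{prop}\label{prop:sharp}
The charge in Theorem~\ref{thm:main} satisfies $\|\mu\|\le(4+2\sqrt2)\|\psi\|$. No smaller constant can be achieved by any choice of charge, even for weakly infinite-alternating functions on finite sets.
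\end{prop}
\begin{proof}
Take $X_1,\dots,X_n$ and $Y$ as in the proof of Lemma~\ref{lem:greedy}, with $\psi(Y)\ge0$. Write $X_S=Y\cup\bigcup_{i\in S}X_i$ and
\[
f(x)=\sum_{S\subseteq[n]}\psi(X_S)\prod_{i\in S}x_i\prod_{i\notin S}(1-x_i),\qquad p(t)=f(1-t,\dots,1-t).
\]
Then $|p|\le\|\psi\|$ on $[0,1]$, $p(1)=\psi(Y)\ge0$, and $p'(0)=\sum_i\delta(X_i)$. The derivative $\partial_i\partial_j\partial_\ell f$ vanishes if two indices agree. Otherwise, at each point of $[0,1]^n$, it is a convex combination of the nonnegative numbers $-V_\psi(X_S;X_i,X_j,X_\ell)$ with $i,j,\ell\notin S$. Hence $p'$ is concave on $[0,1]$, and so is $q(t)=\int_0^1p'(st)\,ds$. As $q(0)=p'(0)$ and $tq(t)=p(t)-p(0)$, the inequality $q(t)\ge(1-t)q(0)+tq(1)$ yields
\[
t(1-t)\,p'(0)\le p(t)-(1-t^2)p(0)-t^2p(1)\le(2-t^2)\|\psi\|.
\]
Choosing $t=2-\sqrt2$ gives $\sum_i\delta(X_i)\le(4+2\sqrt2)\|\psi\|$, which proves the upper bound.

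For the lower bound, let $a=2+2\sqrt2$ and $h(s)=as-(a+1)s^2$. The concave function $h$ has $h(0)=0$, $h(1)=-1$ and maximum $a^2/(4a+4)=1$. Thus $\psi(X)=h(|X|/n)$ has norm $1$ on $J=[n]$. On pairwise disjoint sets, $V_\psi$ equals $-2(a+1)|A_1||A_2|/n^2$ for $k=2$ and vanishes for $k\ge3$, so $\psi$ is weakly infinite-alternating. If $\nu$ is a charge and $\psi+\nu$ is increasing, then
\[
\nu(J)\ge\sum_{x\in J}\delta(\{x\})=n\bigl(h(1-\tfrac1n)-h(1)\bigr)=a+2-\frac{a+1}{n},
\]
and the right-hand side tends to $4+2\sqrt2$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions and open problems}
\label{sec:open}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We derived the decomposition theorem for weakly infinite-alternating set functions from a single greedy estimate, which involves only the inequalities of orders two and three. The counterexamples in~\cite[Section~5]{bgils} show that order two alone is not enough. One quantitative question remains.

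\medskip

\textbf{General monotonic decompositions.} The lower bound in Proposition~\ref{prop:sharp} uses that the subtracted function is a charge. \emph{What is the smallest $c$ for which all bounded weakly infinite-alternating functions have $c$-bounded monotonic sum-decompositions?} By~\cite[Corollary~7.5]{bgils} and Proposition~\ref{prop:sharp}, it lies between $2$ and $4+2\sqrt2$.

\end{document}
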